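# The Lossless Partitioning Limit of Block-Diagonal Codes for Distributed Computing With Straggling Servers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Block-diagonal coding replaces the long maximum distance separable (MDS) code in the distributed matrix multiplication scheme of Li *et al.* by many short codes. For $K$ servers and $t$ copies of each coded row, Severinson *et al.* showed that codes of length $\binom Kt$ preserve the communication load and the delay of the map phase exactly. We show that, for almost all system parameters, the shortest length with this property is $(Kt)^{1+o(1)}$. For a fixed code rate and storage fraction, the length thus drops from exponential to essentially quadratic in $K$, and the exponent $2$ is optimal. The batches and the shuffle phase are unchanged. The upper bound follows from a balanced assignment of rows to batches, and the lower bound from a one-sided discrepancy estimate for hypergraphs with large edges. We also give a system for which the length $\binom Kt$ cannot be reduced, so some parameters must be excluded.

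## I. Introduction

The running time of a large computation on a cluster is often governed by its slowest servers and by the data exchanged between servers [1]. Coding helps with both problems. Repeating subtasks creates opportunities for coded multicasting [2], and an erasure code makes it unnecessary to wait for straggling servers [3]. Li *et al.* [4] combined these ideas for multiplying a matrix by a set of vectors. Their scheme encodes the matrix into $r$ rows with one MDS code and stores each coded row at $t$ of the $K$ servers.

So long a code is expensive to encode and decode. Severinson, Graell i Amat, and Rosnes [5] therefore introduced block-diagonal coding (BDC), which uses $T$ codes of length $r/T$. Their main theorem [5, Th. 1] states that, for $T\le r/\binom Kt$, the rows can be assigned so that neither the communication load nor the delay of the map phase increases. We call such a partitioning *lossless*. Larger values of $T$ are treated in [5] by numerical search.

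Other work has changed the underlying scheme. Zhang and Simeone [6] lowered the load by rebalancing the MDS and repetition rates, still with a single outer code. Combinatorial designs have been used to reduce the number of batches at some cost in load [7], [8]. To our knowledge, the limit of [5] has not been improved, and no converse is known.

In this paper, we determine the lossless partitioning limit in the model of [5] up to a factor $K^{o(1)}$, for almost all parameters. Theorem 1 gives an explicit sufficient code length. Theorem 2 shows that length $(Kt)^{1-o(1)}$ is necessary, except possibly at three limiting values of one ratio of the parameters. Theorem 3 shows that the two bounds match. In particular, when the code rate and the storage fraction are fixed, the limit rises from $T=r/2^{\Theta(K)}$ to $T=r/K^{2+o(1)}$ for almost all $K$. When the rate and $t$ are fixed, it rises from $\Theta(r/K^t)$ to $\Theta(r/K)$, provided that the rate is not $1/2$. We also show that [5, Th. 1] can fail if $T$ does not divide $r/\binom Kt$.

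The assignment uses recursive splitting, a standard method in multicolor discrepancy [9]. Most of the work lies in the converse. One-sided discrepancy of hypergraphs is studied in [10], [11] for a fixed edge size, whereas we need growing edges and a threshold on their intersection with a set. We use random pairs of vertices, as in [10], and a perturbation of a Gaussian covariance in the spirit of the second-order method of [12]. The perturbation is controlled by iterating a matrix concentration inequality, an idea that goes back to [13] and is developed in [14].

## II. System Model and Preliminaries

A matrix with $m$ rows is to be multiplied by $N$ vectors using $K$ servers. Each server stores $\eta m$ coded rows. The set $\mathcal Q$ of the $q$ fastest servers is uniformly distributed, and each of these servers is responsible for $N/q$ output vectors. Let
$$R=\frac qK,\qquad r=\frac mR,\qquad t=\eta q .$$
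We assume that $t$ is an integer, that $2\le t<q<K$, and that $r$ is a multiple of $\binom Kt$.

### A. Block-Diagonal Coding

An integer $T$ is *admissible* if it divides $m$ and $r$. The matrix is split into $T$ submatrices, and each is encoded by an $(\ell,k)$ MDS code, where
$$\ell=r/T,\qquad k=m/T=R\ell .$$
The $\ell$ coded rows of one submatrix form a *partition*. An *assignment* divides the $r$ coded rows into $\binom Kt$ batches of equal size, one for each set of $t$ servers, and these servers store the batch. The *label* $e$ of a row is the set of servers that store it. We identify a partition with the multiset $\mathcal H$ of its labels, and all counts include multiplicity.

### B. Communication Load and Computational Delay

The shuffle phase of [4], [5] sends coded multicasts to $j=t,t-1,\dots,s$ recipients and then unicasts the values that are still missing. After the multicasts, a server $S\in\mathcal Q$ holds, for each of its output vectors, the values of the rows with labels in
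$$\mathcal F_s(\mathcal Q,S)=\{e:\ S\in e\ \text{ or }\ |e\cap\mathcal Q|\ge s\}.$$
The fraction of all labels that lie in this set is
$$\rho_s=R\Big(\eta+\sum_{j=s}^t\alpha_j\Big),\qquad \alpha_j=\frac{\binom{q-1}j\binom{K-q}{t-j}}{R\binom Kt}.$$
Let $s_q$ be the least $s$ with $\rho_s\le R$. Since $\rho_1>R$, we have $s_q\ge2$. We define the *margin* of the system as
$$\delta=\min\big(R-\rho_{s_q},\ \rho_{s_q-1}-R\big)\ge0 .$$

Let $u_s=u_s(\mathcal H,\mathcal Q,S)$ be the number of labels of $\mathcal H$ in $\mathcal F_s(\mathcal Q,S)$. The communication load [5, Sec. IV-A] is $\min(L^{(s_q)},L^{(s_q-1)})$, where
$$L^{(s)}=\sum_{j=s}^t\frac{\alpha_j}{\phi(j)}+\frac1m\,\mathbb E\sum_{\mathcal H}\max(k-u_s,0).\tag{1}$$
The expectation is over a uniform pair $(\mathcal Q,S)$ with $S\in\mathcal Q$, and $\phi(j)>0$ is the gain of multicasting to $j$ recipients. Our results hold for every $\phi$.

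The map phase has the same delay as for the unpartitioned scheme ($T=1$) exactly when any $q$ servers can decode every partition, i.e., when $u_1\ge k$ always holds.

**Definition 1.** An assignment is *lossless* if its communication load and map phase delay equal those of the unpartitioned scheme. An admissible $T$ is lossless if it has a lossless assignment.

### C. Probabilistic Tools

Let $\Phi$ be the standard normal distribution function. We use the following known results.

**(F1)** [15] In a sample of size $a$ drawn without replacement, the density of a fixed subset differs from its density in the population by at least $x$ with probability at most $2\exp(-2ax^2)$.

**(F2)** [16] A hypergeometric random variable is distributed as a sum of independent Bernoulli variables.

**(F3)** [17], [18] Let $X$ be a sum of independent Bernoulli variables with mean $\mu$, variance $\sigma^2\ge100$, and third central moment $\kappa$. For every integer $s$, with $x=(\mu+\frac12-s)/\sigma$,
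$$\Pr(X\ge s)=\Phi(x)+\frac{\kappa}{6\sigma^3}(x^2-1)\Phi'(x)+O(\sigma^{-2}),$$
with an absolute constant. In particular, $\Pr(X\ge s)=\Phi((\mu-s)/\sigma)+O(1/\sigma)$.

**(F4)** [19, Th. 1.5] For fixed $a\times b$ matrices $C_i$ and independent standard normal variables $\gamma_i$,
$$\Pr\Big(\big\|\sum_i\gamma_iC_i\big\|\ge x\Big)\le(a+b)\exp\big(-x^2/(2v)\big),$$
where $v=\max(\|\sum_iC_iC_i^{\mathsf T}\|,\|\sum_iC_i^{\mathsf T}C_i\|)$ and $\|\cdot\|$ is the spectral norm.

From now on, $X=|e\cap\mathcal Q|$ for a uniform label $e$ not containing $S$. It is hypergeometric, with
$$\mu=\frac{t(q-1)}{K-1},\quad \sigma^2=\mu\,\frac{(K-q)(K-1-t)}{(K-1)(K-2)},\quad \frac\kappa{\sigma^2}=\frac{(K+1-2q)(K-1-2t)}{(K-1)(K-3)}.\tag{2}$$
Define
$$p=\frac{q-t}{K-t}=\frac{R(1-\eta)}{1-R\eta},\qquad z=\Phi^{-1}(p).$$
Then
$$\rho_s-R=(1-t/K)\big(\Pr(X\ge s)-p\big).\tag{3}$$

Suppose that $t\to\infty$ while $R$ and $p$ stay in a compact subset of $(0,1)$. Then $\sigma^2=\Theta(t)$. By (3), $p$ lies between $\Pr(X\ge s_q)$ and $\Pr(X\ge s_q-1)$, and by (F3) these differ by $O(1/\sigma)$. Hence, for $s\in\{s_q,s_q-1\}$,
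$$\rho_s=R+O(t^{-1/2}),\qquad \frac{\mu-s}\sigma=z+O(t^{-1/2}).\tag{4}$$
In particular, $s=(R+o(1))t$.

## III. Lossless Partitioning With Short Codes

In this section, we express losslessness as a condition on individual partitions and construct assignments that satisfy it.

### A. Conditions for Lossless Partitioning

Consider the conditions
$$u_{s_q}\le k\quad\text{for all }\mathcal H,\mathcal Q,S,\tag{5}$$
$$u_{s_q-1}\ge k\quad\text{for all }\mathcal H,\mathcal Q,S.\tag{6}$$

**Lemma 1.** *An assignment that satisfies (5) and (6) is lossless. Conversely, a lossless assignment satisfies the condition corresponding to some $s\in\{s_q,s_q-1\}$ that minimizes $L^{(s)}$ for the unpartitioned scheme. It also satisfies*
$$\ell>\frac Kt-\frac1{1-R}.\tag{7}$$

*Proof:* For every $(\mathcal Q,S)$ we have $\sum_{\mathcal H}(k-u_s)=m-\rho_sr$. Therefore
$$\sum_{\mathcal H}\max(k-u_s,0)\ge\max(m-\rho_sr,0),$$
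and the right side is the value for $T=1$. For $s=s_q$, equality holds exactly when no term $k-u_s$ is negative. For $s=s_q-1$, it holds exactly when no term is positive. Thus $L^{(s)}$ is at least its unpartitioned value, with equality if and only if the corresponding condition holds. This proves the statements about the load. Since $u_1\ge u_{s_q-1}$, condition (6) also preserves the delay.

Finally, suppose that $(\ell-k+1)t\le K-q$. Then some $\mathcal Q$ avoids $\ell-k+1$ labels of a partition and cannot decode it. Hence a lossless assignment has $(\ell-k+1)t>K-q$, which is (7). ∎

### B. Assignment of Coded Rows to Batches

**Theorem 1.** *If $\delta>0$, then every admissible $T$ with*
$$T\le\frac{\delta^2\,r}{8\ln\big(4q\binom Kq\big)}$$
*is lossless.*

*Proof:* We must divide the $r$ labeled positions in the batches into $T$ groups of size $\ell$. Consider the at most $2q\binom Kq$ sets $\mathcal F_s(\mathcal Q,S)$ with $s\in\{s_q,s_q-1\}$, and let
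$$x=\sqrt{\frac{\ln\big(4q\binom Kq\big)}{2\ell}}\le\frac\delta4 .$$

Given a group of $a\ell$ positions with $a\ge2$, let $a'=\lfloor a/2\rfloor$ and $a''=\lceil a/2\rceil$. By (F1) and a union bound, there is a subgroup of $a'\ell$ positions in which the density of each of the sets differs from its density in the group by at most $x/\sqrt{a'}$. In the complementary subgroup, the difference is at most $(a'/a'')x/\sqrt{a'}\le x/\sqrt{a''}$.

Starting from all $r$ positions, we split in this way until every group has size $\ell$. Let $a_0\ell,a_1\ell,\dots$ be the sizes of a final group and its successive ancestors. Then $a_0=1$, $a_1\ge2$, and $a_{i+1}\ge2a_i-1$, so $a_i\ge2^{i-1}+1$ for $i\ge1$. The total change of each density is at most
$$x\Big(1+2^{-1/2}+3^{-1/2}+\sum_{i\ge2}2^{-i/2}\Big)<4x\le\delta .$$
We take the final groups as partitions. Then $u_{s_q}\le(\rho_{s_q}+\delta)\ell\le k$ and $u_{s_q-1}\ge(\rho_{s_q-1}-\delta)\ell\ge k$, and Lemma 1 applies. ∎

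Thus code length $O(K/\delta^2)$ suffices, regardless of the number of batches.

**Example 1** ($K=201$, $q=134$, $t=5$)**.** Here $\rho_4\approx0.4695$ and $\rho_3\approx0.7954$, so $s_q=4$ and $\delta>0.128$. Since $\ln(4q\binom Kq)<134.3$, every admissible $T$ with $\ell\ge66000$ is lossless. The bound of [5] requires $\ell\ge\binom{201}5>2.6\cdot10^9$.

For $t=2$, which is the value used in most of the numerical results of [5], there is an explicit assignment with shorter codes.

**Proposition 1.** *If $t=2$ and $K$ is odd, then $T=r/K$ is lossless.*

*Proof:* The complete graph on an odd number of vertices decomposes into Hamilton cycles [20]. We decompose each of the $r/\binom K2$ copies of the set of labels in this way and take the cycles as partitions. Then $\ell=K$ and $k=q$.

If $\mathcal Q$ consists of $c\ge1$ maximal arcs of a cycle, then $q-c$ edges lie within $\mathcal Q$ and $q+c$ edges meet it. At most $\min(c,2)$ edges join $S$ to servers outside $\mathcal Q$. Hence $u_2\le k<u_1$. Averaging gives $\rho_2\le R<\rho_1$, so $s_q=2$, and Lemma 1 applies. ∎

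For the system with $m=6000$, $K=9$, $q=6$, and $\eta=1/3$ in [5], this raises the guaranteed number of partitions from $250$ to $1000$.

### C. A System With Zero Margin

Some assumption on the margin is needed for any improvement over the length $\binom Kt$.

**Proposition 2.** *For $K=16$, $q=5$, and $t=3$, an admissible $T$ is lossless if and only if it divides $r/\binom Kt$.*

*Proof:* If $T$ divides $r/\binom Kt$, we give each partition the same number of rows in every batch, as in [5]. Then $u_s=\rho_s\ell$, and Lemma 1 applies.

For the converse, $|\mathcal F_2|=\binom{15}2+\binom43+11\binom42=175=R\binom{16}3$. Hence $s_q=2$, $\rho_2=R$, and $L^{(2)}<L^{(1)}$ for the unpartitioned scheme. By Lemma 1, every partition of a lossless assignment has $u_2\le k$. Since the mean of $u_2$ over $(\mathcal Q,S)$ is $k$, we have $u_2=k$ throughout.

Fix a partition, let $\pi(e)$ be the multiplicity of $e$ in it, and fix two servers $S\ne S'$. Subtracting the equations for $(\mathcal Q,S)$ and $(\mathcal Q,S')$ gives
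$$\sum_{\{a,b\}\subset\mathcal Y}\big(\pi(\{S,a,b\})-\pi(\{S',a,b\})\big)=0,$$
where $\mathcal Y$, the complement of $\mathcal Q$, is any set of $11$ of the other $14$ servers. The inclusion matrix of $2$-subsets in $11$-subsets of a $14$-set has rank $\binom{14}2$ [21], so every summand vanishes. Hence $\pi$ is constant and $\binom Kt$ divides $\ell$. ∎

For instance, if $m=1050$, then $r=3360$, and $T=5$ is admissible and smaller than $r/\binom Kt=6$. Yet it is not lossless. The statement of [5, Th. 1] therefore needs an additional hypothesis when $T$ does not divide the batch size.

## IV. A Lower Bound on the Code Length

In this section, we prove the converse. Lemma 1 provides only one of (5) and (6), so we must produce a deviation of a prescribed sign.

**Theorem 2.** *Consider a sequence of systems with $K\to\infty$, $R\to R_0\in(0,1)$, and $p\to\Phi(z_0)$, where $z_0\in\mathbb R\setminus\{0,\pm\sqrt3\}$. Then, for any numbers of rows $m$, lossless assignments satisfy*
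$$\ell\ge(Kt)^{1-o(1)}.$$

Fix a small $\epsilon>0$. If $t\le K^\epsilon$, then (7) gives $\ell\ge(Kt)^{1-2\epsilon}$ for large $K$. If $\ell\ge K^2$, there is nothing to prove. For the rest of the section, we therefore consider a lossless assignment with
$$t>K^\epsilon,\qquad \ell<K^2,$$
and $K$ large.

Let $\lambda=\ln K$. The notation $\tilde O$ hides fixed powers of $\lambda$, and a quantity is *negligible* if it is $O(K^{-c})$ for every $c$. Implicit constants depend only on $R_0$, $z_0$, $\epsilon$, and the fixed tensor orders used below.

### A. Reduction to a Smooth Function

Let $F(x,\tau)=\Phi(x/\sqrt\tau)$. For $\tau\ge1/2$, each partial derivative of $F$ is bounded. Moreover, for a standard normal variable $\gamma$,
$$\partial_\tau F=\tfrac12\partial_x^2F,\qquad \mathbb EF(x+\sqrt{\tau'}\gamma,\tau)=F(x,\tau+\tau').\tag{8}$$

**Lemma 2.** *There are a sign $\chi\in\{\pm1\}$, an integer $\nu\le K$, an index set $\mathcal E$ of size at most $\ell$, numbers $z_e$ tending uniformly to $z_0$, and vectors $w_e\in\mathbb R^\nu$, $e\in\mathcal E$, such that*
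$$\|w_e\|^2\le\tfrac12,\qquad \sum_iw_{e,i}^4=O(1/t)\quad\text{for all }e,\tag{9}$$
$$\sum_e\|w_e\|^2=\Omega(\ell/\lambda^2),\qquad\sum_ew_{e,i}^2=O(\ell/K)\quad\text{for all }i.\tag{10}$$
*Furthermore, with $D_e=\operatorname{diag}(w_{e,1}^2,\dots,w_{e,\nu}^2)$, the function*
$$G(y)=\sum_{e\in\mathcal E}F\big(z_e+\langle w_e,y\rangle,\ 1-y^{\mathsf T}D_ey\big)$$
*satisfies*
$$\chi\big(G(y)-G(0)\big)\ge-O(\ell/\sqrt t)\quad\text{for all }y\in[-1,1]^\nu.\tag{11}$$

*Proof:* Fix a partition $\mathcal H$. By Lemma 1, there are $s\in\{s_q,s_q-1\}$ and a sign $\chi$ such that
$$\Delta(\mathcal Q,S)=\chi(u_s-k)\ge0$$
for all $(\mathcal Q,S)$. By (4), the mean of $\Delta$ is $O(\ell/\sqrt t)$.

*1) Servers of large degree:* The degree of a server is the number of labels of $\mathcal H$ that contain it. Let $\mathcal U$ consist of the $\min(q,K-q)$ servers of largest degree. Every other server has degree at most $\ell t/|\mathcal U|=O(\ell t/K)$.

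We claim that $\Omega(\ell)$ labels satisfy $|e\setminus\mathcal U|=\Omega(t)$. If $\chi=-1$, choose $\mathcal Q\supseteq\mathcal U$. At least $\ell-k$ labels then have $|e\cap\mathcal U|<s$. If $\chi=1$, choose $\mathcal Q$ disjoint from $\mathcal U$ and containing a server $S$ of minimum degree. This degree is at most $\ell t/K$, so at least $\ell(q-t)/K$ labels have $|e\setminus\mathcal U|\ge s$. The claim follows since $s=(R+o(1))t$ and $q-t=\Omega(K)$.

*2) Pairing servers:* Let $\nu=\lfloor K/\lambda^2\rfloor$. A *frame* is a list of distinct servers $S,a_1,b_1,\dots,a_\nu,b_\nu$. Given a frame and $y\in[-1,1]^\nu$, form a random set $\mathcal Q_y$ from the following independent choices.

- Include $S$.
- For each $i$, include $a_i$ with probability $(1+y_i)/2$, and otherwise include $b_i$.
- Include a uniform set of $q-1-\nu$ servers outside the frame.

Choose the frame uniformly at random. Then $(\mathcal Q_0,S)$ is uniform. Let $h_e$ be the number of paired servers in $e$. By (F2), the Chernoff bound, and a union bound over the fewer than $K^2$ labels,
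$$h_e=2\nu t/K+O(\sqrt{t/\lambda})\quad\text{for all }e\in\mathcal H\tag{12}$$
with probability $1-O(1/K)$.

Call pair $i$ *light* if $a_i,b_i\notin\mathcal U$. Let $Z$ count the $(e,i)$ for which $S\notin e$, pair $i$ is light, and $e$ contains exactly one of $a_i,b_i$. At least $q-t$ servers lie outside $e\cup\mathcal U$, so the claim gives $\mathbb EZ=\Omega(\ell\nu t/K)$. We always have $Z\le\ell t$, and under (12) we have $Z\le3\ell\nu t/K$. Consequently, with probability bounded away from zero, (12) holds and $Z=\Omega(\ell\nu t/K)$. By Markov's inequality, we can fix such a frame for which also
$$\mathbb E\Delta(\mathcal Q_0,S)=O(\ell/\sqrt t).\tag{13}$$

*3) Normal approximation:* Let $\mathcal E$ index the labels of $\mathcal H$ that do not contain $S$. For $e\in\mathcal E$, let $\mu_e$ and $\sigma_e^2$ be the mean and variance of $|e\cap\mathcal Q_0|$. We have
$$\mu_e=\frac{h_e}2+(t-h_e)\frac{q-1-\nu}{K-1-2\nu},$$
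which equals $\mu$ at $h_e=2\nu t/(K-1)$. Hence (12) gives $\mu_e=\mu+o(\sqrt t)$. Since $h_e=o(t)$ and $\nu=o(K)$, we also have $\sigma_e^2=(1+o(1))\sigma^2$. By (4), the numbers $z_e=(\mu_e-s)/\sigma_e$ tend uniformly to $z_0$.

For a light pair, set
$$w_{e,i}=\frac{\mathbf 1[a_i\in e]-\mathbf 1[b_i\in e]}{2\sigma_e},$$
and set $w_{e,i}=0$ otherwise. Then (9) follows from (12), while (10) follows from the bounds on $Z$ and on the degrees.

The function $G$ depends only on the light coordinates, so we may take the other coordinates of $y$ to be zero. By (F2), $|e\cap\mathcal Q_y|$ is then a sum of independent Bernoulli variables. Its mean is $\mu_e+\sigma_e\langle w_e,y\rangle$, and its variance is $\sigma_e^2(1-y^{\mathsf T}D_ey)\ge\sigma_e^2/2$. By (F3),
$$\mathbb E\,u_s(\mathcal H,\mathcal Q_y,S)=\deg(S)+G(y)+O(\ell/\sqrt t).$$
Together with $\mathbb E\Delta(\mathcal Q_y,S)\ge0$ and (13), this gives (11). ∎

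### B. From One-Sided to Two-Sided Bounds

Let $\Sigma$ be a real tensor of order $d$ on $\mathbb R^\nu$. A *flattening* of $\Sigma$ is a matrix obtained by dividing its indices into nonempty sets of row and column indices. Let $\|\Sigma\|_{\mathsf f}$ be the largest spectral norm of a flattening, and write $\Sigma(w)=\langle\Sigma,w^{\otimes d}\rangle$. Define a tensor of order $4$ by
$$\Sigma^\circ_{i_1i_2i_3i_4}=\sum_J\Sigma_{i_1i_2J}\,\Sigma_{i_3i_4J},$$
where $J$ runs over the values of the last $d-2$ indices. If $\|w\|\le1$, then $0\le\Sigma^\circ(w)\le\|\Sigma\|_{\mathsf f}^2$.

**Lemma 3.** *Fix $d\ge2$, and let $\Sigma$ have order $d$ and $\|\Sigma\|_{\mathsf f}\le1$. If $d=2$, assume that its diagonal is zero. For $0<\theta\le\lambda^{-d}/2$,*
$$\frac\theta{\lambda^d}\Big|\sum_e\Phi^{(d)}(z_e)\Sigma(w_e)\Big|=O\Big(\frac\ell{\sqrt t}+\theta^2\sum_e\Sigma^\circ(w_e)\Big).$$

*Proof:* We evaluate (11) at a random point built from $\Sigma$.

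*1) The random point:* Let $g_0,\dots,g_{d-2}$ be independent standard Gaussian vectors in $\mathbb R^\nu$. Contract the last $d-2$ indices of $\Sigma$ with $g_1,\dots,g_{d-2}$, and let $B_0$ be the symmetric part of the resulting matrix.

After one contraction, each flattening is a Gaussian series as in (F4). The two norms that define $v$ are squared norms of flattenings of the tensor before the contraction. Each contraction therefore increases $\|\cdot\|_{\mathsf f}$ by a factor of at most $\lambda$, except with probability $O(K^d\exp(-\lambda^2/2))$. It follows that $\|B_0\|\le\lambda^d$ except with negligible probability. Let $B=B_0$ if this bound holds, and $B=0$ otherwise.

For $\vartheta\in\{\theta,-\theta\}$, set
$$W=g_1+\dots+g_{d-2},\qquad W'=(I+\vartheta B)^{1/2}g_0,\qquad Y=(W+W')/\lambda .$$
Conditionally on $g_1,\dots,g_{d-2}$, the vector $W'$ is Gaussian with covariance between $I/2$ and $3I/2$. Hence $Y\in[-1,1]^\nu$ except with negligible probability.

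*2) The diagonal terms:* Let $c_e=(d-1)\|w_e\|^2/\lambda^2$. Then $\lambda^2(Y^{\mathsf T}D_eY-c_e)$ is the sum of the four terms
$$W^{\mathsf T}D_eW-(d-2)\operatorname{tr}D_e,\qquad 2W^{\mathsf T}D_eW',$$
$$W'^{\mathsf T}D_eW'-\operatorname{tr}\big(D_e(I+\vartheta B)\big),\qquad \vartheta\operatorname{tr}(D_eB).$$
By the Gaussian variance formulas, the first three have second moment $O(\operatorname{tr}D_e^2)$. The fourth vanishes if $d=2$. If $d>2$, the flattening that separates the first two indices from the others gives $\mathbb E[\operatorname{tr}(D_eB_0)]^2\le\operatorname{tr}D_e^2$. By (9),
$$\mathbb E|Y^{\mathsf T}D_eY-c_e|=O(t^{-1/2}).$$
Since $F$ and $\partial_\tau F$ are bounded, (11) yields
$$\chi\sum_e\Big(\mathbb EF\big(z_e+\langle w_e,Y\rangle,1-c_e\big)-\Phi(z_e)\Big)\ge-O(\ell/\sqrt t).\tag{14}$$

*3) Expansion in $\vartheta$:* Put
$$x_e=z_e+\langle w_e,W\rangle/\lambda,\qquad \tau_e=1-(d-2)\|w_e\|^2/\lambda^2,\qquad \beta_e=w_e^{\mathsf T}Bw_e .$$
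By (8), averaging the term of $e$ in (14) over $g_0$ gives
$$F\Big(x_e,\tau_e+\frac{\vartheta\beta_e}{\lambda^2}\Big)=F(x_e,\tau_e)+\frac{\vartheta\beta_e}{2\lambda^2}\,\partial_x^2F(x_e,\tau_e)+O(\theta^2\beta_e^2).$$
Again by (8), $\mathbb E\,\partial_x^jF(x_e,\tau_e)=\Phi^{(j)}(z_e)$ for all $j\ge0$. Also,
$$\mathbb E\beta_e^2\le\mathbb E(w_e^{\mathsf T}B_0w_e)^2=\Sigma^\circ(w_e)\le1 .$$

In the linear term, replacing $B$ by $B_0$ causes a negligible error, by the Cauchy–Schwarz inequality. The quantity $w_e^{\mathsf T}B_0w_e$ is linear in each of $g_1,\dots,g_{d-2}$. One Gaussian integration by parts in each of these vectors gives
$$\mathbb E\big[w_e^{\mathsf T}B_0w_e\ \partial_x^2F(x_e,\tau_e)\big]=\lambda^{2-d}\,\Phi^{(d)}(z_e)\Sigma(w_e).$$
Thus (14) becomes
$$\frac{\chi\vartheta}{2\lambda^d}\sum_e\Phi^{(d)}(z_e)\Sigma(w_e)\ge-O\Big(\frac\ell{\sqrt t}+\theta^2\sum_e\Sigma^\circ(w_e)\Big).$$
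This holds for both signs of $\vartheta$, which proves the lemma. ∎

The error term in Lemma 3 has the same form as its left side for $d=4$. This allows us to remove it.

**Lemma 4.** *For every fixed $d\ge4$ and every tensor $\Sigma$ of order $d$,*
$$\Big|\sum_e\Phi^{(d)}(z_e)\Sigma(w_e)\Big|\le\|\Sigma\|_{\mathsf f}\cdot\tilde O(\ell/\sqrt t).$$

*Proof:* We first show that $\|\Sigma^\circ\|_{\mathsf f}\le\|\Sigma\|_{\mathsf f}^2$. Given a flattening of $\Sigma^\circ$, we can order the two copies of $\Sigma$ so that the first carries a row index and the second a column index. Let $I_1,I_2$ be the row indices of the two copies and $J_1,J_2$ their column indices. The flattening is the product
$$\big(\Sigma_{I_1\,|\,J_1J}\otimes\mathrm{Id}_{I_2}\big)\big(\mathrm{Id}_{J_1}\otimes\Sigma_{JI_2\,|\,J_2}\big),$$
where a bar separates row indices from column indices. Since $I_1$, $J$, and $J_2$ are nonempty, each factor has norm at most $\|\Sigma\|_{\mathsf f}$.

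Let $\Xi$ be the maximum of $|\sum_e\Phi^{(4)}(z_e)\Sigma'(w_e)|$ over tensors $\Sigma'$ of order $4$ with $\|\Sigma'\|_{\mathsf f}\le1$. Since
$$\Phi^{(4)}(z_0)=z_0(3-z_0^2)\Phi'(z_0)\ne0,$$
the numbers $\Phi^{(4)}(z_e)$ have a common sign and are bounded away from zero. As $\Sigma^\circ(w_e)\ge0$, it follows that
$$\sum_e\Sigma^\circ(w_e)=O(\Xi)\quad\text{whenever }\|\Sigma\|_{\mathsf f}\le1.\tag{15}$$

Apply Lemma 3 with $\theta=\lambda^{-5}$ to a tensor attaining $\Xi$. By (15),
$$\lambda^{-9}\,\Xi=O\big(\ell/\sqrt t+\lambda^{-10}\,\Xi\big),$$
so $\Xi=O(\lambda^9\ell/\sqrt t)$. The general case now follows from (15) and Lemma 3 with $\theta=\lambda^{-d-1}$. ∎

### C. Proof of Theorem 2

We construct tensors for which Lemma 4 forces $\ell$ to be large.

*1) Removing large eigenvalues:* Let $M=\sum_ew_ew_e^{\mathsf T}$, and let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalue greater than $\lambda\ell/K$. Then $\operatorname{tr}\Pi\le K\operatorname{tr}M/(\lambda\ell)$, and (10) gives
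$$\sum_i\Pi_{ii}M_{ii}=O(\operatorname{tr}M/\lambda).$$
The matrix $\Pi-\operatorname{diag}\Pi$ has zero diagonal and norm at most $1$. We apply Lemma 3 to it with $d=2$ and $\theta=t^{-1/4}$. Since $\Phi''(z_0)=-z_0\Phi'(z_0)\ne0$, the numbers $\Phi''(z_e)$ have a common sign and are bounded away from zero. Therefore
$$\sum_e\|\Pi w_e\|^2=O\big(\lambda^2\ell t^{-1/4}+\operatorname{tr}M/\lambda\big)=o(\operatorname{tr}M),$$
where the last step uses (10) and $t>K^\epsilon$.

The vectors $v_e=(I-\Pi)w_e$ thus satisfy
$$\sum_e\|v_e\|^2=\Omega(\ell/\lambda^2),\qquad\Big\|\sum_ev_ev_e^{\mathsf T}\Big\|\le\lambda\ell/K.\tag{16}$$
Let $\mathcal E'=\{e:\|v_e\|^2\ge\lambda^{-3}\}$. Since $\|v_e\|\le1$, we have $|\mathcal E'|=\Omega(\ell/\lambda^2)$.

*2) The test tensors:* For even $j\ge2$ and $e\in\mathcal E'$, let
$$\Lambda_j(e)=\sum_{f\in\mathcal E'}\langle v_e,v_f\rangle^j,\qquad\text{so that}\qquad\lambda^{-3j}\le\Lambda_j(e)\le\ell .$$
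Fix an even $d\ge2j$ with $\Phi^{(d)}(z_0)\ne0$, and consider
$$\Sigma=\sum_{e\in\mathcal E'}\frac{v_e^{\otimes d}}{\Lambda_j(e)}.$$
Let $V_i$ be the matrix with rows $v_e^{\otimes i}/\sqrt{\Lambda_j(e)}$, $e\in\mathcal E'$. A flattening of $\Sigma$ with $i$ row indices equals $V_i^{\mathsf T}V_{d-i}$. We bound $\|V_i\|$ in two ways.

- The matrix $V_iV_i^{\mathsf T}$ is similar to the matrix with entries $\langle v_e,v_f\rangle^i/\Lambda_j(e)$. For $i\ge j$, the absolute row sums of the latter are at most $1$. Hence $\|V_i\|\le1$.
- Entrywise multiplication by a positive semidefinite matrix with diagonal entries at most $1$ does not increase the spectral norm. For every $i\ge1$, the matrix with entries $\langle v_e,v_f\rangle^i$ thus has norm at most that of the Gram matrix of the $v_e$. By (16), $\|V_i\|^2\le\lambda^{3j+1}\ell/K$.

At least one of $i$ and $d-i$ is at least $j$, so $\|\Sigma\|_{\mathsf f}=\tilde O(\sqrt{\ell/K})$.

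Since $d$ is even, $\Sigma(w_f)\ge0$ for all $f\in\mathcal E$. Moreover, $\langle v_e,w_f\rangle=\langle v_e,v_f\rangle$, and the numbers $\Phi^{(d)}(z_f)$ have a common sign and are bounded away from zero. Lemma 4 now gives
$$\sum_{e\in\mathcal E'}\frac{\Lambda_d(e)}{\Lambda_j(e)}\le\sum_{f\in\mathcal E}\Sigma(w_f)=\tilde O\Big(\ell\sqrt{\frac\ell{Kt}}\Big).\tag{17}$$

*3) Choosing the orders:* There are infinitely many even $d$ with $\Phi^{(d)}(z_0)\ne0$. Otherwise, the entire function $\Phi(z_0+x)+\Phi(z_0-x)$ would be a polynomial bounded on $\mathbb R$, hence constant. Its limit at infinity is $1$, so this would force $z_0=0$.

Fix an integer $b\ge1$. Let $d_0=2$, and choose such orders $d_1,\dots,d_b$ with $d_{i+1}\ge2d_i$. For each $e\in\mathcal E'$, the inequality of arithmetic and geometric means gives
$$\sum_{i=0}^{b-1}\frac{\Lambda_{d_{i+1}}(e)}{\Lambda_{d_i}(e)}\ge\Big(\frac{\Lambda_{d_b}(e)}{\Lambda_{d_0}(e)}\Big)^{1/b}\ge\big(\lambda^{3d_b}\ell\big)^{-1/b}.$$
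We sum over $\mathcal E'$ and apply (17) to each pair $(j,d)=(d_i,d_{i+1})$. This gives $\ell^{1-1/b}=\tilde O\big(\ell\sqrt{\ell/(Kt)}\big)$, i.e.,
$$Kt=\tilde O\big(\ell^{1+2/b}\big).$$
Since $b$ and $\epsilon$ are arbitrary, Theorem 2 follows. ∎

## V. The Partitioning Limit

Theorems 1 and 2 match when the margin is of order $t^{-1/2}$. We now show that this is the typical case.

**Theorem 3.** *Let $\epsilon>0$, and let $\omega=\omega(K)$ tend to infinity arbitrarily slowly. The following statements hold uniformly in $m$ and concern admissible values of $T$.*

1. *Fix rational $R,\eta\in(0,1)$ with $p\notin\{\frac12,\Phi(\sqrt3),\Phi(-\sqrt3)\}$, and let $K$ run over the values for which $q$ and $t$ are integers. For a set of these $K$ of relative density one, every $T\le r/(\omega K^2)$ is lossless. For all large $K$, no $T\ge r/K^{2-\epsilon}$ is lossless.*

2. *Let $t=t(K)\to\infty$ with $t=o(K)$. For all but $o(K)$ values of $q$, every $T\le r/(\omega Kt)$ is lossless and no $T\ge r/(Kt)^{1-\epsilon}$ is lossless.*

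3. *Fix $t\ge2$ and a rational $R\in(0,1)$ with $R\ne\frac12$. There are constants $c,C>0$ such that, for all large $K$, every $T\le cr/K$ is lossless and no $T\ge Cr/K$ is lossless.*

*Proof:* We begin with the negative statements. In part 1, we apply Theorem 2 directly. In part 2, we have $p=R+o(1)$. By passing to subsequences, Theorem 2 holds uniformly for $R$ in any compact subset of $(0,1)$ that avoids the three excluded values. In part 3, we use (7).

For the positive statements in parts 1 and 2, define
$$\xi=\mu+\frac12-z\sigma+\frac\kappa{6\sigma^2}(z^2-1).$$
For $s\in\{s_q,s_q-1\}$, (F3) and (4) give
$$\Pr(X\ge s)-p=\frac{\Phi'(z)}\sigma(\xi-s)+O(1/t).$$
Fix a small $\gamma>0$. If $\xi$ is at distance at least $\gamma$ from the integers, then (3) gives $\delta=\Omega(\gamma/\sqrt t)$ for large $K$. By Theorem 1, length $O(Kt/\gamma^2)$ then suffices, and this is eventually less than $\omega Kt$. As $\gamma$ is arbitrary, it remains to show that $\xi$ is asymptotically uniformly distributed modulo $1$.

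In part 1, $z$ is a nonzero constant, and (2) gives
$$\xi=\eta R^2K-c_1z\sqrt K+c_2+o(1)$$
for constants $c_1>0$ and $c_2$. The values of $K$ split into finitely many arithmetic progressions on which $\eta R^2K$ is constant modulo $1$. On each progression, a nonzero multiple of $\sqrt K$ is uniformly distributed modulo $1$ by Fejér's theorem [22, Ch. 1]. Hence so is $\xi$.

In part 2, restrict $q/K$ to a compact subinterval of $(0,1)$. By (2), increasing $q$ by one increases $\xi$ by
$$\frac t{K-1}+O\Big(\frac{\sqrt t}K\Big)=(1+o(1))\frac tK,$$
uniformly in $q$. These steps are asymptotically equal and tend to zero, while their sum tends to infinity. Thus $\xi$ is asymptotically uniform modulo $1$. We then let the subinterval grow to $(0,1)$.

In part 3, $\rho_s$ converges to $\Pr(\mathrm{Bin}(t,R)\ge s)$. This limit exceeds $R$ for $s=1$ and is less than $R$ for $s\ge t$. Suppose that it equals $R=a/b$, in lowest terms, for some $2\le s\le t-1$. Then
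$$\sum_{j\ge s}\binom tja^j(b-a)^{t-j}=ab^{t-1},\qquad\sum_{j<s}\binom tja^j(b-a)^{t-j}=(b-a)b^{t-1}.$$
The first sum is divisible by $a^2$ and the second by $(b-a)^2$. Both $a$ and $b-a$ are coprime to $b$, so $a=b-a=1$ and $R=\frac12$, a contradiction. Hence $\delta$ is bounded away from zero, and Theorem 1 shows that length $O(K)$ suffices. ∎

The code length determines the cost of encoding and decoding. Per coded symbol, the operation counts of [5, Sec. IV-B] are of order $\ell$ for direct encoding and Berlekamp–Massey decoding, and of order $\log\ell$ for FFT-based decoding. In the setting of part 1, the former drop from $2^{\Theta(K)}$ to $K^{2+o(1)}$, and the latter from $\Theta(K)$ to $O(\log K)$. The symbol size required by a Reed–Solomon code likewise drops from $\Theta(K)$ to $O(\log K)$ bits. The number of batches is still $\binom Kt$, as in [4], [5].

## VI. Conclusion

We showed that, for almost all system parameters, block-diagonal coding is lossless up to $r/(Kt)^{1+o(1)}$ partitions and not beyond. This replaces the earlier limit $r/\binom Kt$ without changing the batches or the shuffle phase. A system with zero margin shows that the improvement cannot hold for all parameters.

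The converse concerns exact equality of the load under the shuffle phase of [4], [5]. It does not exclude shorter codes with a small excess load or with a different shuffle phase. Removing the factor $K^{o(1)}$ and treating the cases $z_0\in\{0,\pm\sqrt3\}$ remain open.
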